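# Dominating solutions of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a weakly quasimonotone multivalued operator on a closed convex subset $K$ of a Banach space. We look for solutions of the vector variational inequality which dominate a prescribed point $z$.

Assume first the continuity and compactness hypotheses that Daniilidis and Hadjisavvas impose on $T$ and on the moving cone. If the set of points dominating $z$ is relatively weakly compact, then its weak closure contains a solution. In particular, their existence theorem holds without inner points. For a constant cone, every weakly compact lower section contains a solution.

We then drop complete continuity, assuming instead that the cone is constant, $K$ is weakly compact, and $T$ is locally Lipschitz with values compact in the strong operator topology. Every lower section then meets the closed convex hull of the solution set. The weak\* analogue holds in separable dual spaces when the sections are weak\* closed. The convex hull cannot be omitted, and for moving cones complete continuity cannot be dropped.

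## 1. Introduction

Let $X,Y$ be real Banach spaces, let $K\subseteq X$ be nonempty, closed and convex, and let $T\colon K\to 2^{L(X,Y)}\setminus\{\emptyset\}$. To each $x\in K$ we attach a convex cone $C(x)\neq Y$ which contains $0$ and has nonempty interior. The vector variational inequality problem (VVIP) asks for a point $x\in K$ such that

$$\forall y\in K\ \ \exists A\in Tx:\quad A(y-x)\notin-\operatorname{int}C(x).\tag{1}$$

The problem goes back to Giannessi [9]. Daniilidis and Hadjisavvas [6, Theorem 1] solved it for weakly compact $K$, under hypothesis (H) below, in two cases: when $T$ is weakly pseudomonotone, and when $T$ is weakly quasimonotone and $K$ has inner (relative quasi-interior) points. Further existence theorems, based on scalarisation or on KKM and fixed point arguments, appear in [2, 10]. For $Y=\mathbf R$, Aussel and Hadjisavvas [3] showed that inner points are not needed.

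In vector optimisation one usually wants more than existence: a given feasible point should be dominated by a solution. This *domination property* holds when lower sections are compact [4, 11], and the classical proof rests on the transitivity of the order. For the VVIP there are two natural sets of points dominating $z\in K$, according to where $T$ is evaluated:

$$E(z)=\{x\in K:(Tx)(z-x)\subseteq C(x)\},\qquad M(z)=\{x\in K:(Tz)(z-x)\subseteq\overline{C(z)}\}.$$

Both contain $z$. The set $M(z)$ is closed and convex, and we call it the *lower section* at $z$. Neither notion of domination is transitive in general.

We prove three theorems for weakly quasimonotone operators.

- **Theorem 1** assumes (H) and finds a solution in the weak closure of $E(z)$, if this closure is weakly compact. For a constant cone it finds one in $M(z)$, if this section is weakly compact. It contains both cases of [6, Theorem 1], and needs neither inner points nor boundedness of $K$.
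- **Theorem 2** treats a constant cone and a locally Lipschitz $T$, whose values are compact only in the strong operator topology and may contain arbitrary operators. It gives domination by the closed convex hull of the solutions. It applies to weakly compact $K$ and, when the sections are weak\* closed, to weak\* compact subsets of separable duals, such as the unit ball of $\ell_1$.
- **Theorem 3** shows that, for moving cones, every operator which is not completely continuous gives rise to an unsolvable problem.

We do not know whether upper hemicontinuity would suffice in Theorem 2.

Our terminology is that of [6]. We write $(Tx)(d)=\{Ad:A\in Tx\}$ and $D(x)=Y\setminus(-\operatorname{int}C(x))$. For $x,y\in K$ we write

$$y\prec x\quad\text{if}\quad (Ty)(x-y)\subseteq\operatorname{int}C(x).$$

The operator $T$ is *weakly quasimonotone* if

$$y\prec x\ \Longrightarrow\ (Tx)(x-y)\subseteq C(x).\tag{2}$$

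This is the contrapositive of the definition in [6]. Monotone and weakly pseudomonotone operators satisfy (2).

The operator $T$ is *upper hemicontinuous* if, on each segment of $K$, it is upper semicontinuous for the strong operator topology (SOT). A linear operator is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. The hypothesis used in [6, Theorem 1] is the following.

**(H)** $T$ is upper hemicontinuous. Each $Tx$ is a norm compact set of completely continuous operators. The graph of $D$ is sequentially closed for the weak topology of $X$ and the norm topology of $Y$.

## 2. The main results

Throughout, $T$ is weakly quasimonotone and $S$ is the solution set of (1). Thus $x\notin S$ if and only if $(Tx)(x-a)\subseteq\operatorname{int}C(x)$ for some $a\in K$. Topological terms refer to the norm unless another topology is named.

Theorem 1 rests on four lemmas, in all of which (H) is assumed. The first is essentially [6, Lemma 3].

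**Lemma 1.** *For $y\in K$, the set $O(y)=\{x\in K:y\prec x\}$ is open in $K$. Its trace on any weakly compact subset of $K$ is relatively weakly open.*

**Proof.** Let $x_n\in K\setminus O(y)$ converge weakly to $x$, and choose $B_n\in Ty$ with $B_n(y-x_n)\in D(x_n)$. Along a subsequence, $B_n\to B\in Ty$ in norm. By complete continuity $B_n(y-x_n)\to B(y-x)$, so $B(y-x)\in D(x)$. Hence $K\setminus O(y)$ is weakly sequentially closed. This gives the first assertion, and the second follows by the Eberlein–Šmulian theorem. ∎

**Lemma 2.** *Let $x,a,b\in K$ with $(Tx)(x-a)\subseteq\operatorname{int}C(x)$, and put $x_t=x+t(b-x)$. Then for all small $t>0$,*

$$(Tx_t)(x_t-a)\subseteq\operatorname{int}C(x_t)\cap\operatorname{int}C(x).$$

*In particular, $x_t\notin S$ for these $t$.*

**Proof.** Otherwise there are $t_n\downarrow0$ and $A_n\in Tx_{t_n}$ with $A_n(a-x_{t_n})\in D(x_{t_n})\cup D(x)$. By upper hemicontinuity, for each $d\in X$ the distance from $A_nd$ to the compact set $(Tx)(d)$ tends to $0$. So $A_n(b-x)$ is bounded and, along a subsequence, $A_n(a-x)\to A(a-x)$ for some $A\in Tx$. Then $A_n(a-x_{t_n})\to A(a-x)$. The closedness of the graph gives $A(a-x)\in D(x)$, a contradiction. ∎

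The second part of the next lemma adapts the argument of [3] to moving cones.

**Lemma 3.** *If $x\in K\setminus S$, then $\{y\in K:y\prec x\}$ is nonempty and its convex hull does not contain $x$.*

**Proof.** Choose $a\in K$ with $(Tx)(x-a)\subseteq\operatorname{int}C(x)$, and apply Lemma 2 with $b=a$. For small $t>0$,

$$(Tx_t)(x-a)\subseteq\operatorname{int}C(x_t)\cap\operatorname{int}C(x).\tag{3}$$

Since $x-x_t=t(x-a)$, we get $x_t\prec x$.

Suppose that $x$ is a convex combination of points $y_1,\dots,y_n\prec x$. For small $t$ we have $y_i\prec x_t$ by Lemma 1, so $(Tx_t)(x_t-y_i)\subseteq C(x_t)$ by (2). Taking the convex combination gives $(Tx_t)(x_t-x)\subseteq C(x_t)$, that is, $(Tx_t)(a-x)\subseteq C(x_t)$. Together with (3), this gives $0\in\operatorname{int}C(x_t)$, which is impossible since $C(x_t)\ne Y$. ∎

Next comes a continuation argument of Leray–Schauder type, in the spirit of Browder [5].

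**Lemma 4.** *Let $W\subseteq K\setminus S$ be weakly compact and let $z\in W$. Then there are points $y_1,\dots,y_n\in K$, compact sets $N_i\subseteq O(y_i)$ and a connected set $\Gamma\subseteq K$ such that $z\in\Gamma$, $\Gamma\not\subseteq W$, and every $x\in\Gamma$ has the form*

$$x=(1-\lambda)z+\lambda q,\qquad 0\le\lambda<1,\quad q\in\operatorname{co}\{y_i:x\in N_i\}.\tag{4}$$

**Proof.** By Lemmas 1 and 3, finitely many sets $O(y_1),\dots,O(y_n)$ cover $W$. We work in the polytope $\Delta=\operatorname{co}\{z,y_1,\dots,y_n\}$, with its relative topology. Choose continuous functions $\alpha_i\ge0$ on $\Delta$, with supports $N_i\subseteq O(y_i)$, whose sum is positive on the compact set $W\cap\Delta$. Where the sum is positive, put

$$q(x)=\sum_i\alpha_i(x)y_i\Big/\sum_i\alpha_i(x).$$

By Lemma 3, $q(x)\ne x$ on $W\cap\Delta$. So $q$ is defined and has no fixed point on some compact neighbourhood $N$ of $W\cap\Delta$.

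The set $\Phi=\{x\in N:x\in[z,q(x)]\}$ is compact, contains $z$, and its points satisfy (4). Let $\Gamma$ be the component of $z$ in $\Phi$, and suppose that $\Gamma\subseteq W$. Then $\Gamma\subseteq\operatorname{int}N$. A component of a compact Hausdorff space is the intersection of the clopen sets containing it. Hence some clopen subset $\Phi_0$ of $\Phi$ satisfies $\Gamma\subseteq\Phi_0\subseteq\operatorname{int}N$.

Take a continuous $\beta\colon\Delta\to[0,1]$ equal to $1$ on $\Phi_0$ and to $0$ on $(\Phi\setminus\Phi_0)\cup(\Delta\setminus\operatorname{int}N)$. The map $x\mapsto z+\beta(x)(q(x)-z)$, extended by $z$ outside $N$, is a continuous self-map of $\Delta$. By Brouwer's theorem it has a fixed point $x$.

If $\beta(x)=0$, then $x=z\in\Phi_0$, which is absurd. If $\beta(x)>0$, then $x\in\Phi$, hence $x\in\Phi_0$ and $x=q(x)$, which is also absurd. Therefore $\Gamma\not\subseteq W$. ∎

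**Theorem 1.** *Let $T$ be weakly quasimonotone, let* (H) *hold and let $z\in K$.*

*(α) If the connected component of $z$ in $E(z)$ is relatively weakly compact, then its weak closure contains a solution of the VVIP.*

*(β) If the cone is constant and $M(z)$ is weakly compact, then $M(z)$ contains a solution of the VVIP.*

*In particular, the VVIP has a solution whenever $K$ is weakly compact, whether or not the cone is constant or $K$ has inner points.*

**Proof.** (α) Let $W$ be the weak closure of the component. Suppose that $W\cap S=\emptyset$, and take $\Gamma$ from Lemma 4. For $x\in\Gamma$, relation (4) gives $(1-\lambda)(z-x)=\lambda(x-q)$, and (2) gives $(Tx)(x-q)\subseteq C(x)$. So $\Gamma$ is a connected subset of $E(z)$ containing $z$. Thus $\Gamma\subseteq W$, a contradiction.

(β) Write $C$ for the cone. We first show that

$$p\in K\setminus S,\quad p\in\operatorname{co}\big(\{z\}\cup\{y:y\prec p\}\big)\quad\Longrightarrow\quad p\in M(z).\tag{5}$$

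We may assume $p\ne z$. Then $p=(1-\lambda)z+\lambda q$, where $\lambda>0$ and $q$ is a convex combination of finitely many points $y\prec p$. By Lemma 3, $\lambda<1$. Choose $a\in K$ with $(Tp)(p-a)\subseteq\operatorname{int}C$, and put

$$p_t=(1-\lambda)z+\lambda\big((1-t)q+ta\big),\qquad 0\le t\le1.$$

These points form a segment of $K$ starting at $p$. For small $t>0$, Lemma 1 and (2) give $(Tp_t)(p_t-q)\subseteq C$, while Lemma 2 gives $(Tp_t)(p_t-a)\subseteq\operatorname{int}C$. Since

$$(1-\lambda)(z-p_t)=\lambda\big((1-t)(p_t-q)+t(p_t-a)\big),$$

we obtain $(Tp_t)(z-p_t)\subseteq\operatorname{int}C$. As the cone is constant, this means $p_t\prec z$. By (2), $p_t\in M(z)$. Letting $t\to0$ proves (5).

Now suppose that $M(z)\cap S=\emptyset$, and apply Lemma 4 with $W=M(z)$. The set $\Gamma\cap M(z)$ is nonempty and closed in $\Gamma$. We show that it is also open in $\Gamma$.

Let $x\in\Gamma\cap M(z)$, and put $J=\{y_i:x\in N_i\}$ and $\Sigma=\operatorname{co}(\{z\}\cup J)$. Then $x\in\Sigma\setminus S$. Take $t>0$ small. By Lemmas 1 and 2, each of the finitely many points $p=x+t(b-x)$, with $b\in\{z\}\cup J$, lies in $\Sigma\setminus S$ and satisfies $y\prec p$ for all $y\in J$. By (5) and convexity,

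$$x+t(\Sigma-x)\subseteq M(z).$$

Since $\Sigma$ is a polytope, the set on the left is a neighbourhood of $x$ in $\Sigma$. Since the $N_i$ are closed, (4) shows that all points of $\Gamma$ near $x$ lie in $\Sigma$. So they lie in $M(z)$.

By connectedness $\Gamma\subseteq M(z)$, which contradicts Lemma 4.

The last assertion of the theorem follows from (α). ∎

We now give up (H). The sets $O(y)$ need no longer be weakly open [6, Remark 2], so the covering argument of Lemma 4 is not available. Instead we assume the following.

**(L)** The cone $C$ is constant. The operator $T$ has SOT-compact values and is locally Lipschitz for the Hausdorff distance given by the operator norm. The set $K$ is $\sigma$-compact (that is, compact for the topology $\sigma$), where either

- $\sigma$ is the weak topology of $X$, or
- $X$ is a separable dual space, $\sigma$ is its weak\* topology, and every $M(z)$ is $\sigma$-closed.

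In the first case the sections are automatically $\sigma$-closed. In the second they are $\sigma$-closed if, for example, $Y$ is a dual space, $C$ is weak\* closed and the operators are weak\*-to-weak\* continuous.

In the first case we may replace $X$ by the closed linear span of $K$. We then have the following two facts. See [14] for the weak topology, and [7, Chapter II] and [13, Chapter 5] for the weak\* topology.

**(F1)** $X$ has an equivalent $\sigma$-lower semicontinuous norm which is locally uniformly rotund: $2\|u\|^2+2\|u_n\|^2-\|u+u_n\|^2\to0$ implies $u_n\to u$.

**(F2)** Every nonempty $\sigma$-compact convex set $L$ is the $\sigma$-closed convex hull of its points $\bar x$ which are strongly exposed by a $\sigma$-continuous linear functional $\ell$. This means that $\ell(\bar x)=\max_L\ell$, and that $w_n\in L$ and $\ell(w_n)\to\ell(\bar x)$ imply $w_n\to\bar x$.

We use the norm of (F1) and put $R=\operatorname{diam}K$. Let $C^*$ be the dual cone, and define

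$$h(x,d)=\inf\{f(Ad):A\in Tx,\ f\in C^*,\ \|f\|=1\},\qquad H(x,w)=h(x,x-w).$$

The values of $T$ are bounded, by the uniform boundedness principle. The function $h(x,\cdot)$ is positively homogeneous and superadditive, so $H(x,\cdot)$ is concave. Each point of $K$ has a neighbourhood on which, for some $\Lambda>0$,

$$|h(u,d)-h(u,d')|\le\Lambda\|d-d'\|,\qquad |h(u,d)-h(u',d)|\le\Lambda\|u-u'\|\,\|d\|.\tag{6}$$

Hence $H(\cdot,w)$ is Lipschitz on that neighbourhood, uniformly in $w\in K$.

We have $h(x,d)\ge0$ if and only if $(Tx)(d)\subseteq\overline C$. Since $(Tx)(d)$ is compact, $h(x,d)>0$ if and only if $(Tx)(d)\subseteq\operatorname{int}C$. Therefore $M(x)=\{w\in K:H(x,w)\ge0\}$, and $x\notin S$ exactly when $H(x,y)>0$ for some $y\in K$.

Finally, for $x,w\in K$ and $0<\delta<1$,

$$H(x+\delta(w-x),w)>0\ \Longrightarrow\ w\in M(x).\tag{7}$$

Indeed, the premise says that $x+\delta(w-x)\prec x$, so (2) applies.

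The next lemma says that moving towards the best point of a lower section does not, to first order, improve the best value available.

**Lemma 5.** *Assume* (L). *Let $Q\subseteq K$ be a $\sigma$-compact convex set which meets every lower section. Let $\psi(w)=\varepsilon\|w-\bar x\|^2-p(w)$, where $\varepsilon>0$, $\bar x\in K$, and $p$ is affine and $\sigma$-continuous on $X$. Put*

$$\varphi(u)=\min\{\psi(w):w\in M(u)\cap Q\},\qquad u\in K.$$

*Suppose that $x\in K$ and $H(x,y)>0$ for some $y\in Q$. Then $\varphi$ is Lipschitz near $x$. Moreover, if $w$ attains the minimum defining $\varphi(x)$, then*

$$\varphi(x+\delta(w-x))\ge\varphi(x)-o(\delta)\qquad(\delta\downarrow0).$$

**Proof.** Choose a neighbourhood $U$ of $x$ in $K$ and $\mu,\kappa>0$ such that, on $U$, we have $H(\cdot,y)\ge\mu$ and all the functions $H(\cdot,v)$, $v\in K$, are $\kappa$-Lipschitz. We may assume $\kappa\operatorname{diam}U\le\mu$. For $u,u'\in U$, $v\in M(u)$ and $\theta\in[0,1]$, concavity gives

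$$H\big(u',(1-\theta)v+\theta y\big)\ge\theta\mu-\kappa\|u-u'\|.\tag{8}$$

Take $\theta=\kappa\|u-u'\|/\mu$. We see that every point of $M(u)\cap Q$ is within $\kappa R\|u-u'\|/\mu$ of a point of $M(u')\cap Q$. As $\psi$ is Lipschitz on $K$, it follows that $\varphi$ is Lipschitz on $U$.

Put $x_\delta=x+\delta(w-x)$, and let $w_\delta$ attain the minimum defining $\varphi(x_\delta)$. By the above, there are $w'_\delta\in M(x)\cap Q$ with $\|w'_\delta-w_\delta\|\to0$, and hence $\psi(w'_\delta)\to\psi(w)$. Also $\psi((w+w'_\delta)/2)\ge\psi(w)$, by the choice of $w$. So the nonnegative quantity

$$\psi(w)+\psi(w'_\delta)-2\psi\big((w+w'_\delta)/2\big)$$

tends to $0$. By (F1), $w'_\delta\to w$, and therefore $w_\delta\to w$.

Now set

$$\theta=\frac{2\kappa}{\mu}\,\delta\|w_\delta-w\|+\delta^2=o(\delta),\qquad v=(1-\theta)w_\delta+\theta y,\qquad x'=x+\delta(v-x).$$

Then $\|x'-x_\delta\|\le\delta(\|w_\delta-w\|+\theta R)$. For small $\delta$ we have $x_\delta,x'\in U$ and $\kappa\delta R\le\mu/2$, so (8) gives

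$$H(x',v)\ge\theta\mu/2-\kappa\delta\|w_\delta-w\|>0.$$

By (7), $v\in M(x)\cap Q$. Hence $\varphi(x)\le\psi(v)\le\varphi(x_\delta)+O(\theta)$, as required. ∎

The next proof cuts a small slice from a minimal convex set. This device comes from the proof of Ryll-Nardzewski's theorem by Namioka and Asplund [12].

**Theorem 2.** *Let $T$ be weakly quasimonotone and let* (L) *hold. Then $S\ne\emptyset$, and for every $z\in K$ the lower section $M(z)$ meets the $\sigma$-closed convex hull of $S$.*

**Proof.** Consider the $\sigma$-closed convex sets $L$ with $S\subseteq L\subseteq K$ which meet every lower section. The set $K$ is one of them. By compactness and Zorn's lemma there is a minimal one, $L$, and it is nonempty. It suffices to show that $L$ is the $\sigma$-closed convex hull of $S$.

Suppose not. By (F2), some $\bar x\in L\setminus S$ is strongly exposed by a $\sigma$-continuous functional $\ell$. Put $p(w)=\ell(\bar x)-\ell(w)$.

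Choose $y\in K$ with $H(\bar x,y)>0$. Choose $\rho,\mu,\Lambda>0$ such that (6) and $H(\cdot,y)\ge\mu$ hold on $U=\{u\in K:\|u-\bar x\|\le\rho\}$. Decreasing $\rho$, we may assume $4\rho\Lambda R\le\mu$. Fix $s_0\in(0,1)$ with $s_0R\le\rho/2$, and then $r\in(0,\rho/2)$ with $4\Lambda r<s_0\mu$. Finally, choose $c>0$ such that

$$w\in L,\quad p(w)\le c\quad\Longrightarrow\quad\|w-\bar x\|\le r/4.\tag{9}$$

Since $U\cap S=\emptyset$, we have $p>c$ on $S$.

*Step 1. If $x\in K$ and $\|x-\bar x\|\le r$, then $p(w)\ge c$ for some $w\in M(x)\cap L$.*

For $0\le s\le s_0$, the point $x_s=x+s(y-x)$ lies in $U$. If $w\in M(x_s)\cap U$, then superadditivity and (6) give

$$H(x,w)\ge h(x,x_s-w)+s\,h(x,x-y)\ge-2\rho\Lambda Rs+s\mu\ge s\mu/2.\tag{10}$$

In particular, such a $w$ belongs to $M(x)$.

Let $I_+$ be the set of $s\in[0,s_0]$ for which $M(x_s)\cap L$ contains a point with $p\ge c$. Define $I_-$ in the same way with $p\le c$. These two sets cover $[0,s_0]$.

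Both are closed. Indeed, let $s_n\to s$ and $w_n\in M(x_{s_n})\cap L$, and let $w$ be a $\sigma$-cluster point of $(w_n)$. We have $H(x_s,w_n)\ge-o(1)$ and $H(x_s,y)\ge\mu$. So for each $\theta\in(0,1)$, eventually $(1-\theta)w_n+\theta y\in M(x_s)$. Hence $(1-\theta)w+\theta y\in M(x_s)$, and letting $\theta\to0$ gives $w\in M(x_s)$. The inequalities on $p$ also pass to $w$.

Moreover, $s_0\notin I_-$. Otherwise (9) and (10) would give a point $w$ with

$$s_0\mu/2\le H(x,w)\le\Lambda\|x-w\|\le2\Lambda r,$$

contrary to the choice of $r$. So $s_0\in I_+$.

If $0\in I_+$, we are done. If not, then $0\in I_-$, and by connectedness some $s$ lies in $I_+\cap I_-$. By convexity there is $w\in M(x_s)\cap L$ with $p(w)=c$. By (9) and (10), $w\in M(x)$.

*Step 2. The points whose sections meet $L$ only near $\bar x$.*

The set $\{w\in L:p(w)\ge c/8\}$ is $\sigma$-closed and convex, contains $S$ and omits $\bar x$. By minimality it misses $M(z)$ for some $z\in K$.

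Let $B_X$ be the closed unit ball. The sets $K\cap(L+\lambda B_X)$ are $\sigma$-compact and convex, and decrease to $L$ as $\lambda\downarrow0$. By compactness and (9), we can fix $\lambda>0$ so small that $Q=K\cap(L+\lambda B_X)$ satisfies

$$p<c/8\ \text{ on }M(z)\cap Q,\qquad \|w-\bar x\|\le r/2\ \text{ whenever }w\in Q,\ p(w)\le c/2.\tag{11}$$

Define $\psi$ and $\varphi$ as in Lemma 5, with $\varepsilon=c/(8R^2)$. Then $-p\le\psi\le-p+c/8$ on $K$, and $\varphi(z)>-c/8$.

Lemma 5 applies at every $x\in K\setminus S$. To see this, take $w_1\in M(x)\cap L$ and $y_1\in K$ with $H(x,y_1)>0$. For small $t>0$, the point $(1-t)w_1+ty_1$ lies in $Q$, and $H(x,\cdot)$ is positive there.

Put $Z=\{x\in K:\varphi(x)\ge-c/4\}$. If $x\in Z$, then $p\le3c/8$ on $M(x)\cap Q$. By (11) and Step 1,

$$\|w-\bar x\|\le r/2\ \text{ for all }w\in M(x)\cap Q,\qquad\text{and}\qquad\|x-\bar x\|>r.\tag{12}$$

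Since $x\in M(x)$, it follows that $x\notin Q$. So $Z$ stays at distance at least $\lambda$ from $L$, which contains $S$. As $\varphi$ is continuous on $K\setminus S$, the set $Z$ is closed.

*Step 3. The contradiction.*

Put $\gamma=c/(8R)$ and $F(u)=\varphi(u)-\gamma\|u-\bar x\|$. This function is continuous and bounded on the complete metric space $Z$, which contains $z$. By Ekeland's variational principle [8], there is $x\in Z$ with $F(x)\ge F(z)$ and

$$F(u)\le F(x)+\frac{\gamma r}{4R}\|u-x\|\qquad\text{for all }u\in Z.\tag{13}$$

In particular, $\varphi(x)\ge F(z)>-c/4$.

Let $w$ attain the minimum defining $\varphi(x)$, and put $x_\delta=x+\delta(w-x)$. For small $\delta>0$ we have $x_\delta\in Z$, by continuity of $\varphi$. By (12),

$$\|x_\delta-\bar x\|\le\|x-\bar x\|-\delta r/2.$$

Lemma 5 now gives $F(x_\delta)\ge F(x)+\gamma r\delta/2-o(\delta)$. On the other hand, (13) gives $F(x_\delta)\le F(x)+\gamma r\delta/4$. This is a contradiction for small $\delta$. ∎

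Theorem 2 has no counterpart for the moving cones allowed in (H), even when $T$ is constant.

**Theorem 3.** *For $A\in L(X,Y)$ the following are equivalent.*

*(α) $A$ is completely continuous.*

*(β) The VVIP with $Tx\equiv\{A\}$ has a solution for every nonempty weakly compact convex $K\subseteq X$ and every cone map for which the graph of $D$ is sequentially closed as in* (H).

*If (α) fails, then (β) already fails for closed pointed cones with a common interior point.*

**Proof.** A constant single-valued operator satisfies (2), so (α) implies (β) by Theorem 1.

Suppose that $A$ is not completely continuous. By the Bessaga–Pełczyński selection principle [1, Chapter 1], there is a weakly null sequence $(e_n)$ such that the vectors $u_n=Ae_n$ form a basic sequence with $\inf\|u_n\|>0$. Let $Y_0$ be their closed span and let $b=\sup\|u_n\|$. Extend the biorthogonal functionals to $g_n\in Y^*$ with $m=\sup\|g_n\|<\infty$. Since $g_n\to0$ pointwise on $Y_0$,

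$$\limsup_n|g_n(v)|\le m\operatorname{dist}(v,Y_0)\qquad(v\in Y).\tag{14}$$

For an integer $k\ge1$ and $0\le\theta<1$, put $g_{k+\theta}=(1-\theta)g_k+\theta g_{k+1}$.

The set $K=\{\sum t_ne_n:t_n\ge0,\ \sum t_n\le1\}$ is convex and weakly compact. The coefficients of $x\in K$ are $t_n=g_n(Ax)$. The function $s(x)=\sum4^{-n}t_n$ is weakly continuous on $K$, is at most $1/4$, and vanishes only at $0$. Define

$$G_x(v)=\tfrac14g_1(v)-\frac{\|v\|}{9b}+\begin{cases}g_{1/s(x)}(v),&x\ne0,\\ -m\operatorname{dist}(v,Y_0),&x=0,\end{cases}$$

and $C(x)=\{v:G_x(-v)\ge0\}$.

Each $G_x$ is continuous, concave and positively homogeneous. Also $G_x(u_1)>0$, and $G_x(v)+G_x(-v)<0$ for $v\ne0$. Hence $C(x)$ is a closed pointed convex cone with $-u_1$ in its interior, and $D(x)=\{v:G_x(v)\le0\}$.

The functions $G_x$ are equi-Lipschitz. For fixed $v$, the map $x\mapsto G_x(v)$ is weakly continuous away from $0$, and weakly lower semicontinuous at $0$ by (14). So the graph of $D$ is sequentially closed.

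The point $0$ is not a solution, since $G_0(Ae_1)>0$. Let $x=\sum t_ne_n\ne0$, and let $k\ge4$ be the integer part of $1/s(x)$. Put $a=1-t_k-t_{k+1}$. Then $a>0$, for otherwise $k+1>1/s(x)\ge4^k$. Choose $j\in\{k,k+1\}$ with $g_{1/s(x)}(u_j)\ge1/2$, and put

$$y=t_ke_k+t_{k+1}e_{k+1}+ae_j\in K.$$

Since $t_1\le a$ and $\|A(y-x)\|\le2ab$,

$$G_x(A(y-x))\ge-\frac a4-\frac{2a}9+\frac a2>0.$$

So $x$ is not a solution either. ∎

**Remark 1.** Theorem 1(β) applies to unbounded problems which violate the coercivity condition of [6, Theorem 2]. For instance, take $X=Y=\mathbf R^2$, $C=\mathbf R^2_+$, $K=\{x:x_1+x_2\ge0\}$ and $Tx\equiv\{I\}$. Every lower section is compact. However, a point on the boundary line is dominated only by itself, so that coercivity condition fails.

**Remark 2.** The convex hull cannot be omitted from Theorem 2, even for a single-valued, affine, monotone operator on a Hilbert space. Consequently, Theorem 1(β) is false without complete continuity.

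Let $X=Y=\mathbf R\times L_2(0,2)$ and $C=\{(a,u):a\ge\|u\|\}$. Let $V$ be multiplication by the variable $t$ on $L_2(0,2)$, and let $b(t)=1-t/2$. For $x=(x_0,x')$ and $d=(d_0,d')$, put

$$k(x,d)=d_0x'-x_0d',\qquad (Tx)d=d+\big(\langle b,k(x,d)\rangle,\,-Vk(x,d)\big).$$

Since $k(d,d)=0$, we have $(Tx-Ty)(x-y)=0$, so $T$ is monotone. Theorem 2 applies on $K=\{x:x_0\ge-1,\ \|x\|\le2\}$.

The section $M(0)$ consists of the points $x=-r(1,u)$ with $0\le r\le1$ and $\|u\|\le1$. We show that none of them is a solution. For small $\tau>0$, we have $x-\tau d\in K$ whenever $r<1$ or $d_0=0$. So it suffices to find such a $d$ with $(Tx)d\in\operatorname{int}C$.

If $r<1$ and $\|u\|<1$, which includes the point $x=0$, take $d=(1,u)$. Then $(Tx)d=d\in\operatorname{int}C$.

If $0<r<1$ and $\|u\|=1$, put $v=rb-(I-rV)u$. Then $v\ne0$. Indeed, otherwise $u(t)=rb(t)/(1-rt)$. This function is not square integrable when $r>1/2$, and it takes values in $[0,1/2]$, so has norm less than $1$, when $r\le1/2$. For $d=(1,u+\varepsilon v)$ we get

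$$(Tx)d=\big(1+\varepsilon r\langle b,v\rangle,\ u+\varepsilon(I-rV)v\big).$$

The first coordinate exceeds the norm of the second by $\varepsilon\|v\|^2+o(\varepsilon)$, which is positive for small $\varepsilon>0$.

If $r=1$, take $d=(0,v)$, where $v$ is the indicator function of $(1/2,3/2)$. Then $(Tx)d=(1/2,(I-V)v)$ and $\|(I-V)v\|=12^{-1/2}<1/2$.

Thus $M(0)\cap S=\emptyset$, although $M(0)$ meets the closed convex hull of $S$.
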